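# TipTop Revisited: A Short Proof of (Almost) Exact Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a short, self-contained proof of the main theorem of Li, Smith, Dinh and Thai: their algorithm TipTop returns a $(1-\epsilon)$-optimal seed set with probability at least $1-\delta$. The algorithm and its constants are unchanged, and the proof covers all network sizes and all $\epsilon,\delta\in(0,1)$. It consists of one elementary lemma, applied three times. The key step compares a poor seed set directly with the optimal one, at all sample sizes at once, without estimating the benefit of either.

**Keywords**—Viral Marketing; Influence Maximization; Stopping Rules; Martingales

## I. Introduction

Influence Maximization (IM) asks which $k$ users of a social network should start a cascade so that it spreads as far as possible. Cost-aware Targeted Viral Marketing (CTVM) adds a cost and a benefit to each user. Li, Smith, Dinh and Thai [1] designed TipTop to solve these problems almost exactly. It solves a coverage problem optimally on a growing sample. It stops when its candidate either passes an independent test or covers more than $\Lambda_{max}$ samples.

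The only proof of its guarantee that we know is the original one [1, Theorem 3]. That proof uses two lemmas and four bad events, and imports three results:

- the martingale bounds of [2];
- the stopping rule theorem of [3], with a modified constant;
- the stopping condition of [4], which carries the entire analysis of the exit at $\Lambda_{max}$.

Its fourth bad event, that the algorithm runs too long, is treated by an order-of-magnitude comparison.

We need none of the three imported results. Let $S$ be a seed set whose benefit is below $1-\epsilon$ times that of an optimal set $S^*$. A gambler multiplies her fortune by $\frac{1-\epsilon/2}{1-\epsilon}$ whenever $S$ covers a sample, and by $1-\epsilon/2$ whenever $S^*$ does. Her expected fortune does not grow. Yet if $S$ reaches $\Lambda_{max}$ without being behind $S^*$, she has multiplied it by at least $\frac8\delta\binom nk$. A union bound over $S$ settles that exit. The same bet, with other stakes, settles the other exit.

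We contribute the following.

- We prove the main theorem of [1] from Markov's inequality, with one lemma and three bad events. The bound on the number of rounds becomes a deterministic step.
- We extend the proof to arbitrary costs. The threshold printed in [1] for that case lacks a factor 2, and we show that this factor cannot be dropped.

**Organization.** Section II reviews earlier work. Sections III and IV state the problem and the algorithm. Section V-A contains the whole proof of the main theorem, and Section V-B treats arbitrary costs. Section VI concludes.

## II. Related Work and Reverse Influence Sampling

**Influence Maximization.** The problem and its greedy $(1-1/e-\epsilon)$-approximation are due to Kempe *et al.* [5]. Nguyen *et al.* [4] introduced CTVM and the benefit-weighted sampling used below. Seddighin [6] and Zhang [7] recently obtained the greedy ratio in nearly linear time for every budget.

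**Reverse Influence Sampling (RIS).** Borgs *et al.* [8] reduced IM to covering random hyperedges. The usual analysis, as in [2], fixes a sample size in terms of the unknown optimum and bounds the estimation error of each seed set separately. Chen [9] pointed out that such a bound does not transfer automatically to a sample size chosen from the data. Our lemma holds for all sample sizes simultaneously, so no transfer is needed.

**Sequential Analysis.** Lemma 1 is an instance of Ville's inequality [10], and its proof is the standard one. Howard *et al.* [11] survey this way of deriving Chernoff bounds. Comparing each inferior population with the best one is a classical device in sequential selection; see Paulson [12] and Levin and Robbins [13]. Our contribution is to see that one such comparison, for two dependent coverage counts, justifies TipTop's threshold directly. Our second and third bad events correspond to Lemmas 9 and 10 of [1], and our last display in Section V-A condenses the chain of inequalities given there.

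## III. Models and Problem Definitions

Let $V$ be a set of $n$ nodes with benefits $b(v)\ge0$ and total benefit $\Gamma>0$. A diffusion model is a random directed graph $G$ on $V$, with any distribution. The benefit $\mathbb B(S)$ of a seed set $S$ is the expected total benefit of the nodes reachable from $S$ in $G$, including $S$ itself.

**Definition 1 (CTVM).** For node costs $c(v)\ge0$ and a budget $\kappa$, maximize $\mathbb B(S)$ subject to $\sum_{v\in S}c(v)\le\kappa$. In the uniform cost case, the constraint is $|S|\le k$.

We fix an optimal set $S^*$ and write $OPT=\mathbb B(S^*)$.

To draw a *hyperedge* $R$, choose a node $v$ with probability $b(v)/\Gamma$, draw $G$ independently, and collect the nodes that reach $v$. A set $S$ *covers* $R$ if $R\cap S\neq\emptyset$, that is, if $S$ reaches $v$. Averaging over $v$ gives

$$\mu(S):=\Pr[S\text{ covers }R]=\mathbb B(S)/\Gamma .$$

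Put $\mu^*=\mu(S^*)$, and call $S$ *poor* if $\mu(S)<(1-\epsilon)\mu^*$. Given independent hyperedges $R_1,R_2,\dots$, let $C_N(S)$ be the number of $R_1,\dots,R_N$ that $S$ covers.

Costs are uniform until Section V-B. As in the analysis in [1], seed sets have exactly $k$ nodes, since adding nodes lowers neither coverage nor benefit. The case $k=n$ is trivial, so let $1\le k<n$ and $K=\binom nk$. Then

$$2\le n\le K\le n^n\qquad\text{and}\qquad \mu^*\ge 1/n. \tag{1}$$

The last inequality holds because a node of largest benefit can be chosen as a seed.

## IV. The TipTop Algorithm

### A. TipTop Algorithm Overview

We restate Algorithms 1–3 of [1] with their constants substituted. Given $\epsilon,\delta\in(0,1)$, set

$$\Lambda=(1+\epsilon)\Big(2+\frac23\epsilon\Big)\frac1{\epsilon^2}\ln\frac2\delta,\qquad \Lambda_{max}=(1+\epsilon)\Big(2+\frac23\epsilon\Big)\frac2{\epsilon^2}\ln\frac{8K}\delta, \tag{2}$$

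$$t_{max}=\Big\lceil \frac{2\ln n}{\epsilon}\Big\rceil,\qquad N_t=\lceil\Lambda e^{\epsilon t}\rceil,\qquad \ell=\ln\frac{4t_{max}}\delta .$$

**Algorithm 1 (TipTop).** Start with $t=1$. Round $t$ is as follows.

1. Find, by integer programming, a seed set $\hat S$ that maximizes $C_{N_t}$.
2. Run Verify on $\hat S$.
3. If it passes, or if $C_{N_t}(\hat S)>\Lambda_{max}$, return $\hat S$.
4. Otherwise update $t$ by IncreaseSamples and repeat.

### B. The Verify and IncreaseSamples Procedures

Each call of Verify uses a fresh sequence of hyperedges. Let $\tau$ be the number drawn so far in the call, and $cov$ the number of these that $\hat S$ covers.

**Algorithm 2 (Verify).** For $i=0,\dots,5$:

1. Set $\epsilon_2=\epsilon/2^i$, $\epsilon_2'=\epsilon_2/(1-\epsilon_2)$ and
$$\Lambda_2=1+\frac{(2+\frac23\epsilon_2')(1+\epsilon_2')}{(\epsilon_2')^2}\ln\frac{48t_{max}}\delta .$$
2. Continue drawing until $cov\ge\Lambda_2$. Fail if $\tau$ exceeds $64N_t$.
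3. Set $\epsilon_1=1-\dfrac{cov/\tau}{C_{N_t}(\hat S)/N_t}$. Fail if $\epsilon_1>\epsilon$.
4. Set $y=(1-\epsilon_1)(1-\epsilon_2)C_{N_t}(\hat S)$ and $\epsilon_3=\sqrt{3\ell/y}$.
5. Pass if $(1-\epsilon_1)(1-\epsilon_2)(1-\epsilon_3)>1-\epsilon$.

If no value of $i$ passes, fail.

Step 5 follows the pseudocode of [1]; the prose there prints the inequality reversed. With $f(x)=x-\sqrt{3\ell x}$, the quantity $y$ and the test in step 5 can be written as

$$y=\frac{N_t\,cov}{(1+\epsilon_2')\,\tau},\qquad f(y)>(1-\epsilon)\,C_{N_t}(\hat S). \tag{3}$$

IncreaseSamples adds $\lceil\epsilon^{-1}\ln(\epsilon_1^2/\epsilon^2)\rceil$ to $t$, after clipping this number to $[1,\lceil2/\epsilon\rceil]$. It uses the last $\epsilon_1$ computed in the call, or $\infty$ if there is none. The main theorem uses only that $t$ increases.

## V. Optimality of TipTop

We regard the whole sequence $R_1,R_2,\dots$ as drawn in advance. Thus $C_N$ is defined for every $N$, wherever the algorithm stops.

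### A. Uniform Cost CTVM

**Lemma 1.** *Fix a set $S$ and numbers $\alpha\ge0$ and $0\le\beta<1$. Put $d=\alpha\mu(S)-\beta\mu^*$ and*

$$Z_N=C_N(S)\ln(1+\alpha)+C_N(S^*)\ln(1-\beta)-Nd .$$

*Then $\Pr[\exists N: Z_N\ge x]\le e^{-x}$ for every $x>0$.*

*Proof.* Let $X$ and $Y$ indicate that $S$ and $S^*$ cover a given hyperedge. Then $e^{Z_N}$ is a product of $N$ independent copies of

$$(1+\alpha X)(1-\beta Y)e^{-d}\le(1+\alpha X-\beta Y)e^{-d}.$$

Each factor is positive and has mean at most $(1+d)e^{-d}\le1$. Freeze the product once it reaches $e^x$. Given the past, each step multiplies it by 1 or by a factor of mean at most 1, so its mean stays at most 1. By Markov's inequality, it is frozen by time $N$ with probability at most $e^{-x}$. Let $N\to\infty$. ∎

**Theorem 1 (Main theorem; Theorem 3 of [1]).** *The set $\hat S$ returned by TipTop satisfies*

$$\Pr[\mathbb B(\hat S)\ge(1-\epsilon)OPT]\ge1-\delta .$$

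*Proof.* Let $m_t=N_t\mu^*$ and $T=3t_{max}$. We bound three bad events, and then show that the algorithm succeeds outside them.

**Event 1: $C_N(S)\ge\max\{C_N(S^*),\Lambda_{max}\}$ for some poor seed set $S$ and some $N$.**

Fix a poor $S$. Take $\beta=\epsilon/2$ and $\alpha=\beta/(1-\epsilon)$. Then $d\le0$, and

$$\frac1{(1+\alpha)(1-\beta)}=\frac{1-\epsilon}{(1-\epsilon/2)^2}=1-\frac{\epsilon^2}{(2-\epsilon)^2}\le e^{-\epsilon^2/4}.$$

If the event occurs for this $S$, then by (2),

$$Z_N\ge C_N(S)\ln[(1+\alpha)(1-\beta)]\ge\frac{\epsilon^2\Lambda_{max}}4\ge\ln\frac{8K}\delta .$$

There are $K$ seed sets, so Lemma 1 bounds the probability of Event 1 by $\delta/8$.

**Event 2: $C_{N_t}(S^*)\le f(m_t)$ for some $t\le T$.**

Fix $t$ and put $s=\sqrt{3\ell/m_t}$, so that $f(m_t)=(1-s)m_t$. Take $\alpha=0$ and $\beta=1-e^{-s}\ge s-s^2/2$. If the event occurs for this $t$, then

$$Z_{N_t}\ge-s(1-s)m_t+(s-s^2/2)m_t=3\ell/2 .$$

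Since $e^\ell\ge4$, Event 2 has probability at most $Te^{-3\ell/2}\le Te^{-\ell}/2=3\delta/8$.

**Event 3: in some round $t\le T$, Verify computes a value $y\ge N_t\,\mu(\hat S)$.**

Fix $t$ and $i$, and condition on the history before the call. This fixes $\hat S$. Apply Lemma 1 to the fresh hyperedges, with $S=\hat S$, $\alpha=\epsilon_2'$ and $\beta=0$. By (3), the event says that $\tau\mu(\hat S)\le cov/(1+\alpha)$ at a moment when $cov\ge\Lambda_2$. Hence

$$Z_\tau\ge cov\cdot\frac{(1+\alpha)\ln(1+\alpha)-\alpha}{1+\alpha}\ge\frac{\Lambda_2\,\alpha^2}{(1+\alpha)(2+\frac23\alpha)}\ge\ln\frac{48t_{max}}\delta .$$

We used the standard inequality $(1+\alpha)\ln(1+\alpha)-\alpha\ge\alpha^2/(2+\frac23\alpha)$. Both sides and their first derivatives vanish at 0, and the second derivatives satisfy $(1+\alpha)^{-1}\ge(1+\alpha/3)^{-3}$. There are $6T$ pairs $(t,i)$, so Event 3 has probability at most $3\delta/8$.

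The three bounds add up to less than $\delta$. **From now on, suppose that none of the three events occurs.**

We first check that coverage exceeds $\Lambda_{max}$ from round $T$ on. By (1) and (2),

$$\frac{\Lambda_{max}}\Lambda=2+\frac{2\ln(4K)}{\ln(2/\delta)}\le6+2n\log_2n\le\frac{n^5}3 .$$

Since $t_{max}\le2n/\epsilon$, we also have

$$\ell\le\ln\frac{8n}\delta+\ln\frac1\epsilon\le\frac1\epsilon\ln\frac{8n}\delta\le\frac{\Lambda_{max}}4 .$$

As $m_T\ge\Lambda n^6\mu^*\ge\Lambda n^5$, these give

$$m_T\ge3\Lambda_{max}\ge12\ell . \tag{4}$$

Therefore $C_{N_T}(S^*)>f(m_T)\ge m_T/2>\Lambda_{max}$. In any round $t\ge T$, the candidate has at least this coverage. In particular, TipTop stops.

Suppose that it stops in round $t$ with a poor set $\hat S$. We have $C_{N_t}(\hat S)\ge C_{N_t}(S^*)$, so the absence of Event 1 gives $C_{N_t}(\hat S)<\Lambda_{max}$. Hence $t<T$ and Verify passed. The absence of Event 3 gives $y<N_t\mu(\hat S)<(1-\epsilon)m_t$. Now $f(y)>0$ by (3), and $f(x)/x$ is increasing. Thus

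$$C_{N_t}(S^*)\le C_{N_t}(\hat S)<\frac y{1-\epsilon}\cdot\frac{f(y)}y\le m_t\cdot\frac{f(m_t)}{m_t}=f(m_t).$$

This is Event 2, a contradiction. ∎

### B. Arbitrary Cost CTVM

This subsection is not needed for Theorem 1. Assume $n\ge2$ and $OPT>0$, and let $k_{max}$ be the largest size of a set within budget. Following [1], we maximize coverage over all sets within budget and put $K=\min\{n^{k_{max}},e^n\}$. A candidate that covers nothing is taken to fail Verify.

We keep formula (2) for $\Lambda_{max}$, which is the formula in Algorithm 1 of [1]. Section VI of [1] prints half this value, both when recalling the threshold and when extending it to arbitrary costs. Proposition 1 explains why we retain the factor 2.

**Theorem 2.** *With arbitrary costs, TipTop returns a $(1-\epsilon)$-optimal set with probability $1-O(\delta)$, where the implied constant is absolute. The probability is at least $1-\delta$ if $OPT\ge\Gamma/n$, and in particular if no single node costs more than the budget.*

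*Proof.* At most $K$ nonempty sets are within budget, and the empty set cannot cause Event 1. If $OPT\ge\Gamma/n$, then (1) holds and the proof of Theorem 1 applies unchanged.

In general, we discard the early rounds. Let $\lambda$ be the value of $\Lambda_2$ at $i=0$, so that

$$\lambda=1+\frac{2-\frac43\epsilon}{\epsilon^2}\ln\frac{48t_{max}}\delta\ge\frac2{3\epsilon^2}\ln\frac{48}\delta .$$

Let $t_0$ be the largest $t\ge1$ with $128\Lambda e^{\epsilon t}\mu^*\le e^{-3}\lambda$, or 0 if there is none. A pass in round $t=t_0-j$, with $j\ge0$, requires $cov\ge\lambda$ and

$$\tau\mu(\hat S)\le64m_t\le\lambda e^{-3-\epsilon j}.$$

By Lemma 1 with $1+\alpha=e^{3+\epsilon j}$ and $\beta=0$, this has probability at most $e^{-\lambda(2+\epsilon j)}$. The sum over $j$ is at most $2e^{-2\lambda}\le\delta/24$.

Since $\Lambda_{max}=O(n\lambda)$, inequality (4) holds for some $T=t_0+O(t_{max})$ with $T>t_0$. Repeat the proof of Theorem 1 with Events 2 and 3 restricted to $t_0<t\le T$. Each such round contributes at most $\delta/(4t_{max})$, so the total is $O(\delta)$. ∎

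**Proposition 1.** *If $\Lambda_{max}$ is halved, there is a two-node instance on which TipTop, with $\epsilon=0.1$, returns a poor set with probability at least $\delta^{0.9}$ for all sufficiently small $\delta$.*

*Proof.* Take isolated nodes $u$ and $v$ with benefits 47 and 53, unit costs and budget 1. Then $\{u\}$ is poor. Let $h=\Lambda_{max}/2$ and $M=N_7$. As $\delta\to0$, we have $M/h\to e^{0.7}>2$, and eventually $M\le458\ln(1/\delta)$. Let $A$ be the event that

$$0<C_{N_t}(\{u\})-C_{N_t}(\{v\})<\sqrt M\qquad\text{for }t=1,\dots,7 .$$

If the two possible hyperedges were equally likely, $\Pr[A]$ would tend to a positive constant, by the multivariate central limit theorem. Passing to the true distribution multiplies the probability of each length-$M$ sequence in $A$ by at least $(0.94\cdot1.06)^{M/2}(47/53)^{\sqrt M/2}$. Hence $\Pr[A]\ge\delta^{0.83}$ for small $\delta$.

Given $A$, the candidate in every round $t\le7$ is $\{u\}$, and it covers a fraction $\frac12+o(1)$ of the sample. Now apply the law of large numbers to the fresh hyperedges. With probability $1-o(1)$, every call of Verify in these rounds reaches step 3, and every $\epsilon_1$ it computes is $0.06+o(1)<\epsilon$. Then $t$ advances in steps of one. Since $C_M(\{u\})>M/2>h$, the algorithm returns $\{u\}$ by round 7. ∎

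## VI. Conclusion

In this paper, we derived the $(1-\epsilon)$ guarantee of TipTop from one inequality for products of independent factors. Used with two sets, it shows that a poor set is unlikely ever to lead with large coverage. Used with one set, it validates Verify and limits the number of rounds. No sample complexity theorem or stopping rule theorem is required.

## References

[1] X. Li, J. D. Smith, T. N. Dinh, and M. T. Thai, "TipTop: (Almost) exact solutions for influence maximization in billion-scale networks," arXiv:1701.08462.

[2] Y. Tang, Y. Shi, and X. Xiao, "Influence maximization in near-linear time: A martingale approach," in *Proc. SIGMOD*, 2015.

[3] P. Dagum, R. Karp, M. Luby, and S. Ross, "An optimal algorithm for Monte Carlo estimation," *SIAM J. Comput.*, vol. 29, 2000.

[4] H. T. Nguyen, T. N. Dinh, and M. T. Thai, "Cost-aware targeted viral marketing in billion-scale networks," in *Proc. INFOCOM*, 2016.

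[5] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[6] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

[7] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[8] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[9] W. Chen, "An issue in the martingale analysis of the influence maximization algorithm IMM," arXiv:1808.09363, 2018.

[10] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surveys*, vol. 17, 2020.

[12] E. Paulson, "Sequential procedures for selecting the best one of several binomial populations," *Ann. Math. Statist.*, vol. 38, 1967.

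[13] B. Levin and H. Robbins, "Selecting the highest probability in binomial or multinomial trials," *Proc. Natl. Acad. Sci. USA*, vol. 78, pp. 4663–4666, 1981.
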